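# ORDER 3/2 IS SHARP FOR THE SEMI-SMOOTH NEWTON METHOD IN BOUNDARY CONTROL OF THE HEAT EQUATION WITH A TRANSVERSALLY SWITCHING MIXED CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-smooth Newton method of Rösch and Wachsmuth for Neumann boundary control of the heat equation under the constraints $0\le u\le c+\gamma y$ is known to converge superlinearly. Its order is studied here, for smooth domains in $\mathbb R^N$, $N=2,3$, and nonnegative initial states. If the switching functions cross zero transversally, the method converges locally with q-order $3/2$. If moreover $c$ and $\gamma>0$ are smooth and the mixed constraint is switched on or off during the time interval, the order is exactly $3/2$ for starting points that approach the solution in any direction outside one hyperplane. In an example with constant data on a ball, this holds for every nearby starting point with an inexact active set, and the error of the switching time obeys $\delta_{n+1}\sim\frac{2\gamma}{3\sqrt\pi}\delta_n^{3/2}$. Under the usual measure condition with exponent $\theta$, the best general order is $1+\theta/(N+1)$.

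**Key words.** Optimal control, heat equation, mixed control-state constraint, semi-smooth Newton method, active set strategy, order of convergence, lower bound.

**AMS subject classifications.** 49M15, 49K20, 65K15, 35K08

## 1. Introduction

This paper is concerned with the minimization of

$$J(y,u)=\frac12\|y(T)-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Sigma)}^2,\tag{1.1}$$

where state and control are linked by

$$y_t-\Delta y=0\ \text{ in }Q,\qquad \partial_{\mathbf n}y=u\ \text{ on }\Sigma,\qquad y(0)=y_I\ \text{ in }\Omega\tag{1.2}$$

and have to satisfy

$$0\le u\le c+\gamma y\quad\text{a.e. on }\Sigma.\tag{1.3}$$

Here $\Gamma=\partial\Omega$, $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$.

Rösch and Wachsmuth [11] wrote the optimality system as a pair of projection formulas. They proved that the resulting semi-smooth Newton method converges locally q-superlinearly, but gave no order. Since the problem is linear-quadratic, one may hope for quadratic convergence when the data are smooth and the switching functions cross zero transversally. For $\gamma=0$ this is true, provided that no switching occurs at time $T$ (Proposition 5.1). We show that the mixed constraint lowers the order to $3/2$.

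1. For transversal switching, the method has q-order $3/2$ (Theorem 3.2).
2. Suppose in addition that $c$ and $\gamma>0$ are smooth, that the mixed constraint is inactive on all of $\Gamma$ at some time, and that its multiplier is not zero. Then the order is *exactly* $3/2$ for starting points that approach the solution in any direction outside one hyperplane. This holds for the controls in every $L^r$-norm (Theorem 3.4).
3. On a ball there are constant data for which the order is exactly $3/2$ from *every* nearby starting point with an inexact active set. The asymptotic constant for the switching time depends on $\gamma$ alone (Theorem 4.3).
4. Suppose only that the set where a switching function has modulus at most $\varepsilon$ has measure $O(\varepsilon^\theta)$. Then the order is at least $1+\theta/(N+1)$, and this value is attained (Theorems 3.2 and 4.1). In particular, no order larger than one holds in the generality of [11].

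Semi-smooth Newton methods in function spaces were developed by Ulbrich [13] and by Hintermüller, Ito and Kunisch [5]. Orders of convergence under measure conditions are due to Ulbrich [13] and Schiela [12], see also Hintermüller and Ulbrich [6]. Up to the endpoint, the error estimate in item 4 is what their technique gives for (1.1)–(1.3). For transversal switching one has $\theta=1$, so this route stops at $4/3$ for $N=2$ and at $5/4$ for $N=3$.

The order $3/2$ appears as an upper error estimate for pure control constraints in Hinze and Vierling [7, Remark 3.4], see also [14]. Quadratic convergence of the SQP method, which keeps the inequalities in its subproblems, is shown for a parabolic boundary control problem in [2]. On the negative side, [13] contains an example on the sharpness of the order of semi-smoothness, which concerns a single step. Papadopoulos and Hintermüller [10] study problems for which semi-smoothness fails in function space. We do not know of an earlier lower bound along the iterates for problems of the type (1.1)–(1.3).

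Our proofs use two facts. First, the linearization error of the max-function has a sign. This is familiar from the monotonicity results in [5]. Second, the mixed constraint feeds this error back into the switching function through the singular boundary heat kernel. Where the switching surface is tangent to a time slice, a wrong active set of duration $\delta$ therefore causes an error of size $\gamma\int_0^\delta s\,(\pi s)^{-1/2}ds$. The main work is to show that the rest of the coupled system never cancels this term.

Section 2 collects properties of the optimality system. Section 3 contains the upper and lower bounds, and Section 4 the examples. In Section 5 we discuss pure control constraints and a modification that converges quadratically.

**Assumptions.** The set $\Omega\subset\mathbb R^N$, $N=2,3$, is a bounded domain of class $C^\infty$, and $T,\nu>0$. We have $\gamma,c\in C(\bar\Sigma)$ with $\gamma\ge0$ and $c\ge c_{\min}>0$. Further, $y_I,y_d\in C(\bar\Omega)$ with $y_I\ge0$. The last condition makes $u=0$ feasible and separates the two active sets, as needed in [11]. Constants $C$ may depend on the data, but not on the iteration index. We write $f^\pm=\max(0,\pm f)$.

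## 2. The optimality system

Let $G$ be the Neumann heat kernel of $\Omega$. We use the following known bounds, see [3] for (2.1) and [4] for (2.2).

**THEOREM 2.1.** *For $0<t\le 2T$ and $x,x'\in\bar\Omega$,*

$$G+t^{1/2}|\nabla_xG|+t|\partial_tG|\le Ct^{-N/2}e^{-|x-x'|^2/(Ct)},\tag{2.1}$$

$$G(t,x,x')\ge C^{-1}t^{-N/2}e^{-C|x-x'|^2/t}.\tag{2.2}$$

For the solution of (1.2) with $y_I=0$, put $Su=y|_\Sigma$ and $Eu=y(T)$, and let $H=E^*E$. The kernel of $S$ is $G(t-t',x,x')\chi_{\{t'<t\}}$, and that of $H$ is $G(2T-t-t',x,x')$. Thus $S$, $S^*$ and $H$ preserve positivity. They map $L^\infty(\Sigma)$ into $C(\bar\Sigma)$ and are compact on $L^2(\Sigma)$.

By (2.1), $\int_\Gamma G(t,x,x')\,dx'\le Ct^{-1/2}$. Exponential weights in time therefore make the norms of $S$ and $S^*$ arbitrarily small. Consequently, for bounded functions $b_1,b_2$, the operators $I-b_1Sb_2$ and $I-b_1S^*b_2$ are invertible on $L^2(\Sigma)$ and $L^\infty(\Sigma)$, with bounds that depend on $b_i$ only through $\|b_i\|_\infty$. We call this the *Volterra property*.

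For $\xi=(x,t)$ and $\xi'=(x',t')$ let $d(\xi,\xi')=|x-x'|+|t-t'|^{1/2}$. The corresponding balls $B_r(\xi)\subset\bar\Sigma$ have measure at most $Cr^{N+1}$. Define the Riesz potentials

$$I_af(\xi)=\int_\Sigma d(\xi,\xi')^{a-N-1}f(\xi')\,d\xi',\qquad 0<a<N+1 .$$

For $f\ge0$ we have the pointwise estimates

$$Sf+S^*f+Hf\le CI_1f,\qquad \|f\|_{L^1}\le CI_bf\le C'I_af\quad(a\le b).\tag{2.3}$$

The usual splitting into dyadic shells shows that $I_aI_bf\le CI_{a+b}f$ if $a+b<N+1$, and that $I_aI_b$ has a bounded kernel if $a+b>N+1$. Together with (2.3), this gives

$$I_1^jf\le C_jI_2f\quad(j\ge2),\qquad I_1^3f\le CI_{5/2}f,\qquad I_1^{N+2}f\le C\|f\|_{L^1}.\tag{2.4}$$

The adjoint state solves $-p_t-\Delta p=0$, $\partial_{\mathbf n}p=-\gamma\mu$, $p(T)=y(T)-y_d$, where $\mu$ is the multiplier of the mixed constraint. On $\Sigma$ we thus have

$$y=Su+y^\circ,\qquad p=Hu-S^*(\gamma\mu)+p^\circ,\tag{2.5}$$

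with fixed functions $y^\circ\geq 0$ and $p^\circ$ in $C(\bar\Sigma)$. To a pair $(y,p)$ we associate the switching function

$$h=-\big(p+\nu(\gamma y+c)\big).$$

**THEOREM 2.2** ([11, Theorems 2.3–2.5]). *The optimal control $\bar u$ and its multiplier $\bar\mu$ are bounded. They are characterized by (2.5) and*

$$\bar\mu=\bar h^+,\qquad \nu\bar u=(-\bar p-\bar\mu)^+.\tag{2.6}$$

Since $\bar y\ge0$, it follows that

$$-\bar p\ge\bar h+\nu c_{\min},\qquad \nu\bar u=(-\bar p)^+-\bar\mu.\tag{2.7}$$

The mixed constraint is inactive precisely where $\bar h<0$. The lower bound switches at the zeros of $\bar p$. We put

$$L(\varepsilon)=\{|\bar h|\le\varepsilon\}\cup\{|\bar p|\le\varepsilon\}\subset\bar\Sigma$$

and consider two conditions.

**(R)** Each of $\bar h$ and $\bar p|_{\bar\Sigma}$ is of class $C^1$ near its zero set, and its space-time gradient does not vanish on that set.

**(M$_\theta$)** $|L(\varepsilon)|\le C\varepsilon^\theta$ for all $\varepsilon>0$, where $\theta>0$.

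Condition (R) is what we mean by transversal switching. A zero of $\bar h$ or $\bar p$ is called *horizontal* if the tangential gradient $\nabla_\Gamma$ of that function vanishes there.

**LEMMA 2.3.** *Let $\kappa=1/2$ under (R), and $\kappa=\theta/(N+1)$ under (M$_\theta$). Then, for small $\varepsilon$,*

$$\|I_1\chi_{L(\varepsilon)}\|_\infty\le C\varepsilon^\kappa,\qquad \|I_2\chi_{L(\varepsilon)}\|_\infty\le C\varepsilon^{3\kappa/2}.\tag{2.8}$$

*Under (R) we also have $\|I_{5/2}\chi_{L(\varepsilon)}\|_\infty\le C\varepsilon$. If moreover there is no horizontal zero, then $\|I_1\chi_{L(\varepsilon)}\|_\infty\le C\varepsilon|\log\varepsilon|$.*

*Proof.* Summing over the radii $r=2^{-j}\operatorname{diam}\Sigma$, we obtain

$$I_a\chi_{L(\varepsilon)}(\xi)\le C\sum_r r^{a-N-1}\,|L(\varepsilon)\cap B_r(\xi)|.$$

Under (M$_\theta$) the measure on the right is at most $C\min(r^{N+1},\varepsilon^\theta)$. The sum is then at most $C\varepsilon^{a\kappa}$ for $a=1,2$.

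Under (R), cover the zero sets by finitely many coordinate boxes, in each of which one partial derivative is bounded away from zero. Within a box, lines in that direction meet $L(\varepsilon)$ in length at most $C\varepsilon$. The projection of $B_r$ along the time direction has measure at most $Cr^{N-1}$, and along a space direction at most $Cr^N$. Hence

$$|L(\varepsilon)\cap B_r|\le C\min(r^{N+1},\varepsilon r^{N-1}).$$

For $a=1,2,5/2$ the sum is bounded by $C\varepsilon^{1/2}$, $C\varepsilon|\log\varepsilon|$ and $C\varepsilon$, respectively. Without horizontal zeros only space directions are needed. The sum for $a=1$ is then at most $C\sum_r\min(r,\varepsilon)$. $\square$

The lower bound will come from a single point of the following kind.

**DEFINITION 2.4.** *Let $m>0$. A point $\xi_0=(x_0,t_0)$ with $0<t_0<T$ and $\gamma(\xi_0)>0$ is a contact point of order $m$ if there is $\lambda\in(0,1)$ such that, for all small $r$,*

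$$|\bar h|\le r^m/\lambda\ \text{ on }B_r(\xi_0),\qquad |\{\bar h\ge\lambda r^m\}\cap B_r(\xi_0)|\ge\lambda r^{N+1}.$$

*It is two-sided if the second inequality also holds for $-\bar h$.*

The function $\bar h$ need not be $C^2$ even for smooth data, because $\bar u$ and $\bar\mu$ have kinks on the switching surface. The next lemma therefore needs a pointwise regularity argument, in the manner of Calderón and Zygmund [1].

**LEMMA 2.5.** *Let (R) hold and let $\gamma,c\in C^\infty(\bar\Sigma)$. Every horizontal zero $\xi_0$ of $\bar h$ with $0<t_0<T$ and $\gamma(\xi_0)>0$ is a two-sided contact point of order $2$.*

*Proof.* Let $\omega\in\{1/2,3/2\}$, $b\in C^\infty(\bar\Sigma)$ and $|g|\le Cd(\cdot,\xi_0)^\omega$. Let $v$ solve

$$v_t=\Delta v,\qquad \partial_{\mathbf n}v-bv=g,\qquad v(0)=0.$$

We claim that, in local coordinates on $\Gamma$,

$$v(x,t_0)=\Pi(x)+O(|x-x_0|^{\omega+1})\tag{2.9}$$

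with a polynomial $\Pi$.

Put $r_j=2^{-j}\operatorname{diam}\Sigma$. Let $g_j$ be the restriction of $g$ to $\{r_j/2<d(\cdot,\xi_0)\le r_j\}$, and let $v_j$ be the corresponding solution. Then $v_j|_\Sigma=(I-Sb)^{-1}Sg_j$. By (2.3), the Volterra property and the maximum principle, $\|v_j\|_{L^\infty(Q)}\le Cr_j^{\omega+1}$.

On $B_{r_j/2}(\xi_0)$ the function $v_j$ satisfies the homogeneous boundary condition. The rescaled local Schauder estimates [9, Chapter IV] give

$$|\nabla_x^iv_j(x,t_0)|\le Cr_j^{\omega+1-i}\qquad\text{for }|x-x_0|\le r_j/C,\quad i\le3 .$$

Let $\Pi_j$ be the Taylor polynomial of $v_j(\cdot,t_0)$ at $x_0$ of degree $\omega+1/2$. The series $\Pi=\sum\Pi_j$ converges. With $\varrho=|x-x_0|$ we have

$$|v_j(x,t_0)-\Pi_j(x)|\le\begin{cases}Cr_j^{-1/2}\varrho^{\omega+3/2}&\text{if }r_j\ge C\varrho,\\ Cr_j^{1/2}\varrho^{\omega+1/2}&\text{otherwise.}\end{cases}$$

Summation proves (2.9).

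By (2.7), the boundary conditions near $\xi_0$ are

$$\partial_{\mathbf n}\bar y-\gamma\bar y=c-\bar h^-/\nu,\qquad \partial_{\mathbf n}\bar p=-\gamma\bar h^+ .$$

Suppose that $|\bar h|\le Cd(\cdot,\xi_0)^\omega$. Apply (2.9) with $b=\gamma$, $g=-\bar h^-/\nu$ and, in reversed time, with $b=0$, $g=-\gamma\bar h^+$. The remaining parts of $\bar y$ and $\bar p$ have smooth boundary data near $\xi_0$, so they are smooth there. Hence $\bar h(\cdot,t_0)$ is a smooth function plus $O(|x-x_0|^{\omega+1})$.

The smooth function vanishes at $x_0$ together with its gradient, because $\xi_0$ is a horizontal zero. As $\bar h$ is Lipschitz in time near $\xi_0$, we obtain $|\bar h|\le Cd(\cdot,\xi_0)^{\min(\omega+1,2)}$. The hypothesis holds for $\omega=1/2$ by (R). Two applications therefore give $|\bar h|\le Cd(\cdot,\xi_0)^2$.

Finally, $\partial_t\bar h(\xi_0)\ne0$ by (R). For a small fixed $\epsilon$, consider the two sets

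$$\{|x-x_0|\le\epsilon r,\ \ r^2/8\le\pm(t-t_0)\le r^2/4\}\subset B_r(\xi_0).$$

On them $\bar h$ has opposite signs and modulus at least $r^2/C$. $\square$

## 3. Semi-smooth Newton method

Given $y_n,p_n\in C(\bar\Sigma)$ with switching function $h_n$, put

$$\alpha_n=\chi_{\{h_n>0\}},\qquad\beta_n=\chi_{\{p_n<0\}}.$$

The next iterate solves (2.5) together with

$$\mu_{n+1}=\alpha_nh_{n+1},\qquad \nu u_{n+1}=-\beta_n(p_{n+1}+\mu_{n+1}).\tag{3.1}$$

Where $h_n$ or $p_n$ vanishes, either value $0$ or $1$ may be chosen without affecting the proofs. We write $\bar\alpha,\bar\beta$ for the indicators at the solution and measure the error by

$$e_n=\|y_n-\bar y\|_{C(\bar\Sigma)}+\|p_n-\bar p\|_{C(\bar\Sigma)} .$$

In [11] the second indicator is $\chi_{\{p_n+\mu_n<0\}}$. Near the solution this makes no difference. Indeed, suppose that $\mu_n\le\bar\mu+\nu c_{\min}/4$ and that $\mu_n$ vanishes outside $\{\bar h\ge-\nu c_{\min}/2\}$. On that set $\bar p+\bar\mu\le-\nu c_{\min}/2$ by (2.7), so both $p_n$ and $p_n+\mu_n$ are negative there if $e_n$ is small. For small errors, these suppositions hold for $\mu_0=0$, for $\mu_0=h_0^+$, and for $\mu_n=\alpha_{n-1}h_n$. Thus (3.1) is the method of [11].

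### 3.1. Analysis of the error equation

The linearization errors of the two max-functions are

$$\rho_n=\bar h^+-\alpha_n\bar h=|\bar h|\,\chi_{\{\alpha_n\ne\bar\alpha\}},\qquad \sigma_n=(-\bar p)^++\beta_n\bar p=|\bar p|\,\chi_{\{\beta_n\ne\bar\beta\}}.$$

They satisfy $0\le\rho_n\le|h_n-\bar h|$ and $0\le\sigma_n\le|p_n-\bar p|$. With $\tilde e_n=\|\rho_n+\sigma_n\|_\infty$ we thus have

$$\rho_n+\sigma_n\le\tilde e_n\chi_{L(\tilde e_n)},\qquad \tilde e_n\le Ce_n.\tag{3.2}$$

For small $e_n$, the supports of $\rho_n$ and $\sigma_n$ are disjoint by (2.7).

**LEMMA 3.1.** *If $e_n$ is sufficiently small, the step (3.1) is uniquely solvable, $y_{n+1}$ and $p_{n+1}$ are continuous, and pointwise*

$$|y_{n+1}-\bar y|+|p_{n+1}-\bar p|\le CI_1(\rho_n+\sigma_n),\tag{3.3}$$

$$\big|h_{n+1}-\bar h+\gamma S\rho_n+S^*(\gamma\rho_n)+\nu^{-1}H\rho_n\big|\le C(I_2\rho_n+I_1\sigma_n),\tag{3.4}$$

$$|\nu(u_{n+1}-\bar u)-\rho_n+\sigma_n|+|\mu_{n+1}-\bar\mu+\rho_n|\le CI_1(\rho_n+\sigma_n).\tag{3.5}$$

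*Proof.* We drop the index $n$ from $\alpha,\beta,\rho,\sigma$. Since $\gamma y_n+c>0$, we have $\alpha\le\beta$. This is the separation property of [11]. The second equation in (3.1) becomes $\nu u_{n+1}=-\beta p_{n+1}-\mu_{n+1}$.

For $w=(w_1,w_2)\in L^2(\Sigma)^2$ define

$$\psi=-\alpha(w_2+\nu\gamma w_1),\qquad v=-\nu^{-1}(\beta w_2+\psi),\qquad Kw=\big(Sv,\ Hv-S^*(\gamma\psi)\big).$$

Take $w=(y_{n+1}-\bar y,\,p_{n+1}-\bar p)$. By (2.6) and (2.7), the step is equivalent to

$$\mu_{n+1}-\bar\mu=\psi-\rho,\qquad u_{n+1}-\bar u=v+\nu^{-1}(\rho-\sigma),\qquad w=Kw+f,\tag{3.6}$$

where

$$f=\big(\nu^{-1}S(\rho-\sigma),\ \nu^{-1}H(\rho-\sigma)+S^*(\gamma\rho)\big).$$

We first consider $w=Kw+f$ for an arbitrary $f\in L^2(\Sigma)^2$. We have $\beta v=v$, and $v=\gamma w_1$ on $\{\alpha=1\}$. Therefore, in $L^2$,

$$\nu\|v\|^2=-(w_2,v)-(\psi,\gamma w_1)=-\|Ev\|^2-(f_2,v)-(\psi,\gamma f_1).$$

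Moreover,

$$\psi-\alpha S^*(\gamma\psi)=-\alpha(Hv+\nu v+f_2),$$

so the Volterra property gives $\|\psi\|\le C(\|v\|+\|f\|)$. Together these imply $\|v\|+\|\psi\|\le C\|f\|$, and hence $\|w\|\le C\|f\|$. As $K$ is compact, $I-K$ is invertible on $L^2(\Sigma)^2$, with a bound independent of $\alpha$ and $\beta$.

Now return to the particular $f$ above. With $i=N+2$,

$$w-f=\sum_{j=1}^{2i-1}K^jf+K^i(I-K)^{-1}K^if .$$

By (2.3), $|Kg|\le CI_1|g|$ and $|f|\le CI_1(\rho+\sigma)$. By (2.4), the sum is bounded by $CI_2(\rho+\sigma)$. Also by (2.4), $K^i$ maps $L^1$ boundedly into $L^\infty$, so the last term is bounded by $C\|f\|_{L^1}\le C\|\rho+\sigma\|_{L^1}$. Hence

$$|w-f|\le CI_2(\rho+\sigma).$$

In particular $w$ is bounded, and $w=Kw+f$ is continuous. The three estimates follow from this bound, from (3.6), and from $h_{n+1}-\bar h=-(w_2+\nu\gamma w_1)$. $\square$

### 3.2. Convergence result

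**THEOREM 3.2.** *Let $q=3/2$ under (R), and $q=1+\theta/(N+1)$ under (M$_\theta$). If $e_0$ is sufficiently small, the iteration is well defined, converges, and*

$$e_{n+1}\le C\tilde e_n^{\,q}\le C'e_n^q,\qquad \nu\|u_{n+1}-\bar u\|_\infty=\tilde e_n+O(\tilde e_n^{\,q}).\tag{3.7}$$

*If (R) holds and neither $\bar h$ nor $\bar p$ has a horizontal zero, then $e_{n+1}\le Ce_n^2|\log e_n|$.*

*Proof.* Insert (3.2) into (3.3) and (3.5) and apply Lemma 2.3. For small $e_0$ the errors decrease, so Lemma 3.1 applies in every step. $\square$

### 3.3. Lower bound

We say that a null sequence $(\epsilon_n)$ has *exact order* $q$ if $q^{-n}|\log\epsilon_n|$ lies between two positive constants for large $n$. This excludes finite termination. It also excludes any estimate $\epsilon_{n+1}\le C\epsilon_n^{q'}$ with $q'>q$.

**THEOREM 3.3.** *Let (R) or (M$_\theta$) hold, with $\kappa$ as in Lemma 2.3 and $q=1+\kappa$. Let $\xi_0$ be a contact point of order $m=1/\kappa$. For $\hat y,\hat p\in C(\bar\Sigma)$ put $\zeta=-(\hat p+\nu\gamma\hat y)(\xi_0)$. Assume that $\zeta<0$, or that $\zeta>0$ and $\xi_0$ is two-sided.*

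*Then there is $C$, depending also on $(\hat y,\hat p)$, such that for all small $s>0$ the iteration started at $(y_0,p_0)=(\bar y,\bar p)+s(\hat y,\hat p)$ satisfies*

$$(s/C)^{q^n}\le e_n\le(Cs)^{q^n}\quad\text{for all }n,\qquad \lim_{n\to\infty}\frac{\log e_{n+1}}{\log e_n}=q.\tag{3.8}$$

*Moreover, $\|u_n-\bar u\|_{L^r(\Sigma)}$ has exact order $q$ for every $1\le r\le\infty$.*

*Proof.* By (3.7) there is $C_1\ge1$ with $C_1e_{n+1}\le(C_1e_n)^q$. Hence

$$e_n\le(C_2s)^{q^n}.\tag{3.9}$$

All balls below are centered at $\xi_0$. We construct radii $r_n$ with the property

$$\rho_n\ge\lambda r_n^m\ \text{ on a set }D_n\subset B_{r_n}\text{ with }|D_n|\ge\lambda r_n^{N+1}.\tag{3.10}$$

Put $r_0^m=\lambda s|\zeta|/4$. On $B_{r_0}$ we have $|\bar h|\le s|\zeta|/4$ and $h_0-\bar h=s(\zeta+o(1))$ as $s\to0$. So $h_0$ has the sign of $\zeta$ on this ball. There $\rho_0=\bar h^+$ if $\zeta<0$, and $\rho_0=\bar h^-$ if $\zeta>0$. Definition 2.4 gives (3.10) for $n=0$.

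Assume (3.10) for some $n$, with $r_n\le r_0$. Fix $\lambda'\in(0,1)$, depending only on $\lambda$ and $\Omega$, so small that the slab $|t'-t_0|\le2\lambda'r_n^2$ contains at most half of $D_n$. For $\xi'\in D_n$ outside this slab and $\xi\in B_{\sqrt{\lambda'}r_n}$ we have

$$\lambda'r_n^2\le|t-t'|\le2r_n^2,\qquad|x-x'|\le2r_n.$$

Then $G(|t-t'|,x,x')\ge r_n^{-N}/C$ by (2.2). Since $\rho_n\ge0$ and $\gamma\ge\gamma(\xi_0)/2$ on $B_{r_0}$, there is $c_1\in(0,1)$, independent of $n$ and $s$, with

$$\gamma S\rho_n+S^*(\gamma\rho_n)+\nu^{-1}H\rho_n\ge3c_1r_n^{m+1}\quad\text{on }B_{\sqrt{\lambda'}r_n}.$$

By (2.7), $\sigma_n$ vanishes in a fixed neighborhood of $\xi_0$. Hence $I_1\sigma_n\le CI_2\sigma_n$ on $B_{r_0}$. With $q'=1+3\kappa/2>q$, the estimates (3.4), (3.2) and (2.8) yield

$$h_{n+1}\le\bar h-3c_1r_n^{m+1}+Ce_n^{q'}\quad\text{on }B_{\sqrt{\lambda'}r_n}.\tag{3.11}$$

We define the radii by $r_{n+1}^m=\lambda c_1r_n^{m+1}$. With $c_2=(\lambda c_1)^m$ this reads $c_2r_{n+1}^m=(c_2r_n^m)^q$. Therefore

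$$r_n^m\ge(c_3s)^{q^n},\qquad c_3=c_2\lambda|\zeta|/4.\tag{3.12}$$

Since $m+1=mq$, we obtain from (3.9) and (3.12)

$$\frac{e_n^{q'}}{r_n^{m+1}}\le\left(\frac{(C_2s)^{q'}}{(c_3s)^q}\right)^{q^n}.$$

This tends to zero as $s\to0$, uniformly in $n$. So for small $s$ the last term in (3.11) is at most $c_1r_n^{m+1}$. Also $r_{n+1}\le\sqrt{\lambda'}r_n$ for small $s$. On $B_{r_{n+1}}$ we have $\bar h\le c_1r_n^{m+1}$, and therefore $h_{n+1}<0$. Hence $\rho_{n+1}=\bar h^+$ on this ball, which proves (3.10) for $n+1$.

Now $Ce_n\ge\tilde e_n\ge\lambda r_n^m$ gives the lower bound in (3.8). The sequence $q^{-n}\log(C_1e_n)$ is negative, nonincreasing and bounded. It thus has a nonzero limit, which gives the limit in (3.8).

By (3.5), $\nu(u_{n+1}-\bar u)\ge\lambda r_n^m-Ce_n^q$ on $D_n$. As above, $e_n^q/r_n^m$ is small uniformly in $n$. Hence

$$C^{-1}r_n^{m+N+1}\le\|u_{n+1}-\bar u\|_{L^1},\qquad \|u_{n+1}-\bar u\|_\infty\le Ce_n.$$

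The last assertion follows from (3.9) and (3.12). $\square$

The error of $(y_{n+1},p_{n+1},u_{n+1},\mu_{n+1})$ in the norm used in [11] lies between the same two bounds, up to constants. It therefore has exact order $q$ as well. We can now state the main result.

**THEOREM 3.4.** *Let $\gamma,c\in C^\infty(\bar\Sigma)$ with $\gamma>0$, and let (R) hold. Suppose that $\bar\mu\not\equiv0$ and that the mixed constraint is inactive on all of $\Gamma$ at some time. Then there is $\xi_0\in\Sigma$ such that the conclusions of Theorem 3.3 hold with $q=3/2$ for every direction with $(\hat p+\nu\gamma\hat y)(\xi_0)\ne0$.*

*Proof.* The continuous function $t\mapsto\max_\Gamma\bar h(\cdot,t)$ takes both signs, so it vanishes at some $t_0\in(0,T)$. If the maximum is attained at $x_0$, then $\xi_0=(x_0,t_0)$ is a horizontal zero of $\bar h$. Apply Lemma 2.5 and Theorem 3.3. $\square$

For instance, perturb the optimal control in a nonzero direction $0\le\hat u\in L^\infty(\Sigma)$. Then $(\hat y,\hat p)=(S\hat u,H\hat u)$ satisfies the condition, because $G>0$.

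## 4. Examples

### 4.1. The measure condition

**THEOREM 4.1.** *For every $\Omega$, $T$, $\nu$ and $\theta>0$ there are data satisfying the standing assumptions and (M$_\theta$) with the following property. Every neighborhood of the solution contains starting points for which the iteration has exact order $1+\theta/(N+1)$.*

*Proof.* Take $y_I=0$ and a constant $\gamma>0$ with $\gamma\|S1\|_\infty\le1/2$. Fix $\xi_0\in\Sigma$, put $m=(N+1)/\theta$, and prescribe $\bar h=\epsilon\,d(\cdot,\xi_0)^m$. Define

$$\bar\mu=\bar h^+,\qquad \bar p=-\nu-\gamma S^*\bar\mu,\qquad \bar u=-(\bar p+\bar\mu)/\nu,$$

$$y_d=E\bar u+\nu,\qquad c=-(\bar p+\bar h)/\nu-\gamma S\bar u .$$

Then $\bar u=1+O(\epsilon)$ and $c=1-\gamma S1+O(\epsilon)$. Both are continuous, and positive for small $\epsilon$. Since $E^*1=1$, the relations (2.5) and (2.6) hold, so $\bar u$ is optimal.

Condition (M$_\theta$) holds because $\bar p\le-\nu$ and $|B_r|\le Cr^{N+1}$. The point $\xi_0$ is a contact point of order $m$. Apply Theorem 3.3 with $\hat y=0$ and $\hat p=1$. $\square$

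With $\bar h=\epsilon(t-t_0)$, the same construction gives data with (R) and exact order $3/2$ on every domain.

### 4.2. Constant data on a ball

Let $\Omega$ be a ball, let $y_I=0$, and let $\gamma,c,\nu,T$ be arbitrary positive constants. For $x\in\Gamma$ put $k(t)=\int_\Gamma G(t,x,x')\,dx'$, which does not depend on $x$. In terms of the Neumann eigenpairs,

$$k(t)=|\Gamma|^{-1}\sum_je^{-\lambda_jt}\Big(\int_\Gamma\varphi_j\Big)^2.$$

The Laplace transform of $k$ at $z>0$ is the boundary value of the radial solution of $\Delta\varphi=z\varphi$, $\partial_{\mathbf n}\varphi=1$. By the asymptotics of the modified Bessel functions, this value is $\sim z^{-1/2}$ as $z\to\infty$. Karamata's Tauberian theorem for monotone densities gives

$$k(t)\sim(\pi t)^{-1/2}\quad(t\to0).\tag{4.1}$$

In particular $k$ is not constant, so $k'<0$. For functions of $t$ alone, $Su$ is the convolution $k*u$.

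**LEMMA 4.2.** *For every $\tau<T$ close to $T$ there is a constant $y_d$ with the following properties. The adjoint state $\bar p$ is negative on $\bar\Sigma$. The function $\bar h$ depends on $t$ only, is positive for $t<\tau$, and is negative for $t>\tau$. It is $C^1$ near $\tau$, and $a:=-\bar h'(\tau)>0$. In particular, (R) holds.*

*Proof.* The resolvent kernel $\tilde k=\sum_{j\ge1}\gamma^jk^{*j}$ is positive, integrable and continuous on $(0,T]$. The function $U=c(1+\tilde k*1)$ solves $U=c+\gamma SU$ and has $U'=c\tilde k>0$.

*The control.* For a constant $y_d$, let $u$ minimize $J$ among all $u\ge0$ with $u=U$ for $t<\tau$. By uniqueness, $u$ depends on $t$ only. As an element of $L^2$ it depends continuously on $y_d$. For $t>\tau$ it satisfies $\nu u=g^+$, where

$$g(t)=y_d-\int_0^Tk(2T-t-s)u(s)\,ds .$$

The function $g$ is smooth on $[0,T)$, and $g'<0$.

The value $g(\tau)$ is continuous in $y_d$ and negative for $y_d=0$. It exceeds $\nu U(\tau)$ for large $y_d$, since $g(\tau)\le\nu U(\tau)$ implies $u\le U(\tau)$ and thus a bound on $y_d$. We choose $y_d$ with $g(\tau)=\nu U(\tau)$. Then $u\le U(\tau)$, and

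$$g(\tau)-g(T)\le U(\tau)\int_0^{T-\tau}k(s)\,ds<\nu(U(\tau)-c)$$

for $\tau$ close to $T$. So $u$ is continuous, increases strictly on $[0,\tau]$, decreases strictly on $[\tau,T]$, and $u(T)>c$.

Let $t>\tau$, and choose $t'\in(0,\tau)$ with $u(t')=u(t)$. The monotonicity properties give $u(t-s)\ge u(t'-s)$ for $0\le s\le t'$. Therefore

$$c+\gamma Su(t)>c+\gamma Su(t')=u(t).$$

Thus $u$ is feasible, and the mixed constraint is inactive exactly for $t>\tau$.

*The multiplier.* The function $f=g-\nu u$ is positive on $[0,\tau)$ and zero afterwards. Its left derivative at $\tau$ is $g'(\tau)-\nu U'(\tau)<0$. Put

$$\mu(t)=f(t)+\int_t^T\tilde k(s-t)f(s)\,ds,$$

so that $\mu=f+\gamma S^*\mu$. The adjoint state $p=-g-\gamma S^*\mu$ is negative and satisfies $\nu u+p+\mu=0$. Hence $h=\mu+\nu(u-c-\gamma Su)$. This function has the asserted signs, and (2.6) holds. So $u$ is optimal.

Both $u$ and $\mu$ are bounded, and Lipschitz near $\tau$. As $k$ is integrable on $(0,T)$ and smooth away from $0$, the functions $Su$ and $S^*\mu$ are $C^1$ near $\tau$. So is $h=g+\gamma S^*\mu-\nu(c+\gamma Su)$. For $t<\tau$ we have $h=\mu=f+O(|t-\tau|^{3/2})$, and hence $h'(\tau)<0$. $\square$

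For this problem let $M_n=\{\alpha_n\ne\bar\alpha\}$, and let

$$\delta_n=\operatorname*{ess\,sup}_{(x,t)\in M_n}|t-\tau|$$

be the error of the switching time. If $|M_0|=0$ and $e_0$ is small, the first step gives the solution by Lemma 3.1. The next theorem covers all other nearby starting points. They need not be radial.

**THEOREM 4.3.** *For the data of Lemma 4.2 there is $\varepsilon_0>0$ such that the following holds whenever $e_0\le\varepsilon_0$ and $|M_0|>0$. The iteration does not terminate, and*

$$\lim_{n\to\infty}\frac{\delta_{n+1}}{\delta_n^{3/2}}=\frac{2\gamma}{3\sqrt\pi},\qquad \lim_{n\to\infty}\frac{\|u_{n+1}-\bar u\|_\infty}{\|u_n-\bar u\|_\infty^{3/2}}=\frac{2\gamma}3\sqrt{\frac{\nu}{\pi a}} .$$

*Proof.* We measure time from $\tau$, so that $\bar h(t)=-at+o(|t|)$. Since $\bar p<0$, we have $\sigma_n=0$. By Theorem 3.2, $\delta_n\le Ce_n\to0$. Suppose that $\delta_n>0$. Then $0\le\rho_n(x,s)\le C|s|\chi_{\{|s|\le\delta_n\}}$. Put

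$$P=(S+S^*)\rho_n,\qquad b_n=\max_{x\in\Gamma}P(x,0)=P(x_n,0),\qquad \ell_n=\gamma b_n/a.$$

We have $0<b_n\le C\delta_n^{3/2}$.

*Step 1: Estimates of the potentials.* By (2.1), the integrals of $G$, $|\nabla_xG|$ and $|\partial_tG|$ over $\Gamma$ at time $s$ are bounded by $Cs^{-1/2}$, $Cs^{-1}$ and $Cs^{-3/2}$. We claim that

$$|\nabla_\Gamma P(x,0)|\le C\delta_n,\qquad |P(x,t)-P(x,0)|\le C\delta_n^{1/2}|t|.\tag{4.2}$$

The first estimate is immediate. In the second, the times $|s|\le2|t|$ contribute at most $C\min(|t|,\delta_n)^{3/2}$. The other times contribute at most $C|t|\int_0^{\delta_n}s\cdot s^{-3/2}ds$.

Next we show that

$$I_2\rho_n(x,t)\le C\delta_n^{1/4}(b_n+|t|).\tag{4.3}$$

For $r=2^{-j}\delta_n^{1/2}$, let $\rho^{(r)}$ be the part of $\rho_n$ with $r^2/4<|s|\le r^2$. By (2.2) and the definition of $b_n$, its integral over any boundary patch of radius $r$ is at most $Cb_nr^N$. Covering $\Gamma$ by such patches with bounded overlap gives

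$$I_2\rho^{(r)}(x,0)\le Cb_n\,r\int_\Gamma(|x-x'|+r)^{1-N}dx'\le Cb_n\,r|\log r|.$$

Summation over $j$ proves (4.3) for $t=0$. For general $t$, the times $|s|>2|t|$ contribute at most $CI_2\rho_n(x,0)$. For the other times $\rho_n\le C|t|$, so they contribute at most $C|t|\delta_n^{3/4}$ by (2.8).

*Step 2: The next active set.* The support of $\rho_n$ stays away from the final time, so $H\rho_n\le C\|\rho_n\|_{L^1}\le CI_2\rho_n$. From (3.4), (4.2) and (4.3) we obtain

$$|h_{n+1}(x,t)+at+\gamma P(x,0)|\le\eta(e_n)\,(b_n+|t|)\qquad\text{for }|t|\le e_n,\tag{4.4}$$

where $\eta(e)\to0$ as $e\to0$. This range of times contains $M_{n+1}$ and $[-\ell_n,0]$, because $\delta_{n+1}+\ell_n\le Ce_n^{3/2}$. Since $0\le P(x,0)\le b_n$, it follows that

$$M_{n+1}\subset\{-(1+o(1))\ell_n\le t\le o(1)\ell_n\}.\tag{4.5}$$

Conversely, fix $\epsilon\in(0,1/2]$. By (4.2), $P(x,0)\ge(1-\epsilon/2)b_n$ for $|x-x_n|\le R_n:=\epsilon\ell_n/(C\delta_n)$. If $e_n$ is small in terms of $\epsilon$, then (4.4) gives

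$$M_{n+1}\supset\{|x-x_n|\le R_n,\ \ -(1-\epsilon)\ell_n<t<0\}.\tag{4.6}$$

We choose $\varepsilon_0$ so that (4.6) is available with $\epsilon=1/2$ in every step. By induction, $\delta_n>0$ for all $n$. Moreover, (4.5) and (4.6) show that $\delta_{n+1}\sim\ell_n$. From (4.6) we also get

$$b_{n+1}\ge\int_0^{(1-\epsilon)\ell_n}\bar h(-s)\int_{\Gamma\cap\{|x'-x_n|\le R_n\}}G(s,x_n,x')\,dx'\,ds.\tag{4.7}$$

*Step 3: The error cannot stay concentrated in space.* Take $\epsilon=1/2$ and keep only $\ell_n/4<s<\ell_n/2$ in (4.7). By (2.2) and $N\le3$,

$$b_{n+1}\ge C^{-1}\ell_n^{3/2}\min(1,R_n/\sqrt{\ell_n})^{N-1}\ge C^{-1}\ell_n^{3/2}\min(1,R_n^2/\ell_n).$$

Put $\vartheta_n=\delta_{n+1}/\delta_n^{3/2}>0$. The quotient $R_n^2/\ell_n$ is comparable to $\vartheta_n\delta_n^{-1/2}$. Hence, with some $c_0>0$ and for all large $n$,

$$\vartheta_{n+1}\ge c_0\min(1,\vartheta_n\delta_n^{-1/2})\ge\min(c_0,2\vartheta_n).$$

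So $\vartheta_n\ge c_0$ from some index on. Consequently $R_n^2/\ell_n\to\infty$ for every fixed $\epsilon$.

*Step 4: The limit.* By Step 3, (2.1) and (4.1), the inner integral in (4.7) equals $(1+o(1))(\pi s)^{-1/2}$, uniformly for $0<s\le\ell_n$. As $\epsilon$ is arbitrary,

$$b_{n+1}\ge(1+o(1))\int_0^{\ell_n}\frac{as}{\sqrt{\pi s}}\,ds=(1+o(1))\frac{2a}{3\sqrt\pi}\,\ell_n^{3/2}.$$

The reverse inequality follows from (4.5) and (4.1). Thus $\ell_{n+1}\sim\frac{2\gamma}{3\sqrt\pi}\ell_n^{3/2}$, which proves the first limit. The second follows from (3.7), since $\nu\|u_{n+1}-\bar u\|_\infty\sim\tilde e_n\sim a\delta_n$. $\square$

## 5. Conclusions

We end by showing that the loss of order is due to the mixed constraint, and that a small change of the method removes it.

### 5.1. Other constraints

**PROPOSITION 5.1.** *Let $\gamma\equiv0$, let (R) hold, and let $\bar h$ and $\bar p$ have no zeros on $\Gamma\times\{T\}$. Then the controls converge locally q-quadratically in $L^\infty(\Sigma)$.*

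*Proof.* Condition (R) gives $|L(\varepsilon)|\le C\varepsilon$. By (3.2), (3.5) and the boundedness of $I_1$ on $L^1$, we get $\|u_{n+1}-\bar u\|_{L^1}\le C\tilde e_n^{\,2}$. For $\gamma=0$,

$$\bar h-h_{n+1}=p_{n+1}-\bar p=H(u_{n+1}-\bar u).$$

The kernel of $H$ is bounded when one of its arguments is near the zero sets. Hence $\tilde e_{n+1}\le C\tilde e_n^{\,2}$, and (3.7) gives the claim. $\square$

In contrast, Theorem 4.3 applies for every $\gamma>0$, however small.

### 5.2. Other methods

The error of size $e_n^{3/2}$ is concentrated on a small set, and it can be removed by smoothing steps. Such steps were used by Kelley and Sachs [8] and by Ulbrich [13] to close a gap between norms. Given $(y,p)$, compute $\mu=h^+$ and $u=(-p-\mu)^+/\nu$, and let $\Phi(y,p)$ be the corresponding pair (2.5). This costs one state and one adjoint solve.

**PROPOSITION 5.2.** *Let (R) hold. If $\Phi$ is applied twice after each step (3.1), the resulting method satisfies $e_{n+1}\le Ce_n^2$ for small $e_0$.*

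*Proof.* The solution is a fixed point of $\Phi$. By (2.3),

$$|\Phi(y,p)-(\bar y,\bar p)|\le CI_1\big(|y-\bar y|+|p-\bar p|\big).$$

By (3.3) and (2.4), the error after the two additional steps is at most $CI_{5/2}(\rho_n+\sigma_n)$. Now use (3.2) and Lemma 2.3. $\square$

### 5.3. Limits of the results

On a general domain, the lower bound does not cover directions in the exceptional hyperplane. We do not know whether cancellations can then produce a faster non-terminating sequence. For the data of Lemma 4.2 they cannot. All results concern the iteration in function space, and the effect of a discretization has not been analyzed.
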